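# A Sharp Risk Bound for One-Time Episodic Optimization in Linear Bayesian Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Hospedales learn a Gaussian prior from infinitely many episodes of $n$ examples, and bound its risk by $2\epsilon^*/n$, where $\epsilon^*$ is the optimal negative ELBO. The bound concerns the exact optimum, whereas their algorithm visits each episode once and evaluates only a few gradients. We determine how much of the bound survives under this restriction. We consider linear models with clipped squared loss, light-tailed data, diagonal Gaussian priors and exact test-time posteriors. With at most $k=n^{o(1)}$ loss-and-gradient evaluations per episode, the best risk that can be guaranteed in all dimensions is

$$
(1+o(1))\,\min\Big\{1,\ \frac{\epsilon^*}{k\log n}\Big\}\qquad(\epsilon^*\ge1,\ n\to\infty).
$$

Thus the effective sample size falls from $n$ to $k\log n$, and the constant is exact even for $k=1$. The order is unchanged if the learner may output a full covariance. The lower bound uses task distributions that no $k$ adaptive evaluations can distinguish with any advantage.

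## 1. Introduction

Few-shot meta learning compensates for a shortage of examples with an abundance of tasks. In a hierarchical Bayesian model, the training tasks determine a prior, and a new task is solved by conditioning that prior on its examples.

Kim and Hospedales [1] take this view to the limit of infinitely many episodes. Since they cannot store a variational posterior for every episode, they propose *one-time episodic optimization*: an episode is summarized after three or five Langevin steps, used to update the prior, and discarded. Their Theorem 4.1 bounds the risk at the exact optimum of their objective by $2\epsilon^*/n$.

Can a one-time method attain this bound? A few gradients say little about one episode, but infinitely many episodes reveal the exact distribution of everything the learner can measure. Lower bounds for a single optimization problem therefore do not settle the question.

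We answer it for linear models, with no assumption on condition numbers. Our contributions are: (i) A lower bound showing that, for learners that output a Gaussian prior, a guarantee of order $\epsilon^*/n$ requires a cap of $\Omega(n/\log n)$ evaluations per episode. (ii) A learner that matches the lower bound for diagonal priors, including its constant, when $k=n^{o(1)}$ and the data are light-tailed. (iii) An identity for Wishart matrices that makes the hard task distributions exactly indistinguishable.

## 2. Problem Setup

A *task* is a distribution of $(x,y)\in\mathbb R^d\times\mathbb R$, and an *environment* $P$ is a distribution over tasks. An episode $D=(X,\mathbf y)$ consists of $n$ i.i.d. examples from a task drawn from $P$. We call $P$ *light-tailed* if $\mathbb E e^{a|(x,y)|}<\infty$ for some $a>0$.

The likelihood is Gaussian with its normalizing constant dropped, so the episodic loss is $l(\theta)=\frac12|\mathbf y-X\theta|^2$. For a prior $\mathcal N(m,\Sigma)$, write $K=X\Sigma X^\top$, $\rho=\mathbf y-Xm$, and

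$$
F_D(m,\Sigma)=-\log \mathbb E_{\theta\sim\mathcal N(m,\Sigma)}e^{-l(\theta)}
=\tfrac12\log\det(I+K)+\tfrac12\rho^\top(I+K)^{-1}\rho. \tag{1}
$$

The optimal value of the objective in [1, Eq. (9)] is

$$
\epsilon^*(P)=\inf_{m,\ \Sigma\text{ diagonal}}\mathbb E F_D(m,\Sigma)
$$

(see Sec. B.1). We allow zero variances, which does not change the infimum for light-tailed $P$.

To test a prior, draw a new episode, a sample $\theta$ from its exact posterior, and a fresh example from the same task. The risk is

$$
R_P(m,\Sigma)=\mathbb E\min\{1,\tfrac12(y-x^\top\theta)^2\}.
$$

We clip because the PAC-Bayes inequality used in [1] requires a bounded loss. Every prior satisfies (Sec. B.1)

$$
R_P\le \frac{2\,\mathbb EF_D}{n},\qquad
R_P\le\mathbb E\min\Big\{1,\frac{2F_D}{n}\Big\}+\frac1n. \tag{2}
$$

The first inequality gives the bound of [1].

A **$k$-learner** processes an infinite stream of independent episodes, one after another. In each it evaluates $(l(\theta),\nabla l(\theta))$ at no more than $k$ adaptively chosen points. It has unlimited memory, computation and randomness, and outputs a diagonal Gaussian prior as a measurable function of its history. The algorithm of [1] is of this form: each Langevin step and each sample for the outer gradient costs one evaluation.

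Throughout, logarithms are natural, $L=k\log n$, and $C,n_0$ are sufficiently large absolute constants.

## 3. Main Approach

**What $k$ evaluations reveal.** Let $M=[X,\mathbf y]^\top[X,\mathbf y]$. An evaluation at $\theta$ is equivalent to the product of $M$ with $(\theta,-1)$. For finite signed measures over tasks, write $P\equiv P'$ if they induce the same measure of $U^\top MU$ for every $U\in\mathbb R^{(d+1)\times2k}$. This relation is preserved by linear combinations.

**Lemma 3.1 (Observable information).** *Let $P,P'$ be environments.*

*(a) If $P\equiv P'$, every $k$-learner has the same output distribution under both. This remains true if arbitrary products $Mv$ are allowed as evaluations.*

*(b) If both are light-tailed, and the evaluations at every fixed $k$-tuple of rational points have the same joint moments under both, then $P\equiv P'$.*

**A sketched objective.** By Lemma 3.1, we can learn the distribution of the loss restricted to any affine subspace of dimension $s=2k-1$. We therefore replace a candidate prior by a random prior on such a subspace. Draw $\theta_0\sim\mathcal N(m,\Sigma)$ and $\delta_1,\dots,\delta_s\sim\mathcal N(0,\Sigma)$ independently, and set

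$$
\widehat F=F_D\Big(\theta_0,\sum_{j=1}^s\delta_j\delta_j^\top\Big),\qquad
\Psi(m,\Sigma)=\mathbb E\min\Big\{1,\frac{8L^4\widehat F}{n}\Big\}. \tag{3}
$$

> **Algorithm 1.**
> 1. Assign infinitely many episodes to each $k$-tuple of rational points, and compute the limiting moments of the evaluations.
> 2. Recover $\Psi(m,\Sigma)$ for all rational diagonal priors, using Lemma 3.1(b).
> 3. Output the first such prior whose value is within $L^{-2}$ of the infimum.

**Hiding the rank of a covariance.** For the lower bound we use the fact that, in all projections of codimension two, a nonsingular Wishart matrix agrees with a signed mixture of singular ones.

**Lemma 3.2 (Signed Wishart identity).** *Let $r\ge1$ and $q=r+2$. Let $\widetilde G\in\mathbb R^{q\times q}$ and $G\in\mathbb R^{r\times q}$ have i.i.d. standard normal entries. There is a real polynomial $h$ such that*

$$
\mathbb E\,\varphi(V^\top\widetilde G^\top\widetilde GV)
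=\mathbb E\big[h(G)\,\varphi(V^\top G^\top GV)\big]
$$

*for all $V\in\mathbb R^{q\times r}$ and bounded measurable $\varphi$. Moreover $\mathbb Eh^2\le q^3$, and $h(GO)=h(G)$ for every orthogonal $O$.*

### 3.1 Interpretation

**Why $k\log n$ appears.** Each task-specific direction that the data determine to accuracy $n^{-1/2}$ costs about $\frac12\log n$ in (1). If an episode has fewer than $2k$ such directions, the sketch can fit them and inspect what remains. If it has $2k$, they can conceal a weight shared by all tasks. Concealment thus costs $k\log n$, and a budget $\epsilon^*$ pays for it in a fraction $\epsilon^*/(k\log n)$ of the episodes.

**How the weight is concealed.** When the input covariance is singular, a change in the shared weight can be absorbed by the task-specific weights. Lemma 3.2 transfers this ambiguity to nonsingular tasks, on which the shared weight matters for prediction.

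## 4. Theoretical Analysis

**Risk bounds.** The proofs are in Appendix A.

**Theorem 4.1 (Upper bound).** *Let $n\ge n_0$ and $1\le k\le n^{1/20}$. In every dimension and every light-tailed environment, the output of Algorithm 1 almost surely satisfies*

$$
R_P\le\Big(1+C\frac{\log L}{\log n}\Big)\frac{\max\{\epsilon^*(P),1\}}{k\log n}.
$$

*For $k\ge2$, another $k$-learner attains twice this bound with no tail assumption.*

**Theorem 4.2 (Lower bound).** *Let $n\ge n_0$, $k\ge1$ and $\epsilon>0$. In some dimension $d\le n^3L^C$, there are finitely many light-tailed environments with $\epsilon^*\le\epsilon$ such that every $k$-learner has, in one of them,*

$$
\mathbb E R_P\ge\Big(1-\frac CL\Big)\min\Big\{1,\frac{\epsilon}{k\log n+Ck\log L}\Big\}.
$$

Together with $R_P\le1$, these give the following.

**Corollary 4.3 (Minimax risk).** *If $n\to\infty$ and $\log k=o(\log n)$, then uniformly in $\epsilon\ge1$,*

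$$
\sup_d\ \inf_{k\text{-learners}}\ \sup_{\substack{P\text{ light-tailed}\\ \epsilon^*(P)\le\epsilon}}\mathbb ER_P
=(1+o(1))\min\Big\{1,\frac{\epsilon}{k\log n}\Big\}.
$$

The order of the lower bound does not depend on the diagonal restriction.

**Theorem 4.4 (Full covariances).** *Let $n\ge n_0$, $1\le k\le n$ and $\epsilon>0$. In some dimension $d\le Cn$, there are finitely many light-tailed environments with $\epsilon^*\le\epsilon$ such that every $k$-learner, even if it may output any Gaussian prior, has in one of them*

$$
\mathbb ER_P\ge\frac12\min\Big\{1,\frac{\epsilon}{Ck\log n}\Big\}.
$$

**Scope.** The lower bounds also hold for the unclipped risk, and when Hessian-vector products are counted as evaluations. They assume a hard cap on every episode, and do not cover non-Gaussian priors. The upper bound is specific to linear models and is information-theoretic: we do not bound its running time or its convergence in the number of episodes.

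## 5. Related Work

PAC-Bayes analyses of meta learning [1, 2, 3] assume that the episodic objective can be evaluated. Optimization analyses count gradients, but express the cost through condition numbers and a target accuracy. Examples are implicit MAML [4] and recent lower bounds for stochastic bilevel optimization [5]. We know of no earlier result that determines the attainable risk from the optimal ELBO and the per-episode budget.

The closest lower-bound techniques concern matrix-vector queries. Braverman et al. [6] use Wishart matrices to hide a small eigenvalue, and we take the choice of ensemble from them. Chewi et al. [7] and Dereziński, Epperly and Meyer [8] use rotation invariance and moment matching. These results limit what can be learned about one matrix. Here any nonzero advantage would be amplified by the infinite stream, so we need equality of distributions.

Obtaining exactly indistinguishable distributions from a signed measure is a standard idea; see, for example, [9]. Lemma 3.2 is related to the classical Cayley identities [10], and we prove it directly. Our analysis of the sketch adapts the randomized range finder [11]. The proof of (2) is the usual exponential-moment argument [12].

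## 6. Conclusion

For linear models with diagonal Gaussian priors and light-tailed data, one-time episodic optimization with $k=n^{o(1)}$ evaluations has worst-case effective sample size $k\log n$. With fixed $k$ and bounded $\epsilon^*$, the guarantee of [1] slows from $1/n$ to $1/\log n$, however many episodes are available. The exact constant for full covariances, and the rate for non-Gaussian priors, remain open.

# Appendix

**Table of Contents**

- Proofs for the Risk Bounds (Sec. A)
  - Upper bound (A.1), lower bound (A.2), full covariances (A.3)
- Detailed Derivations (Sec. B)
  - The objective and Eq. (2) (B.1), Lemma 3.1 (B.2), Lemma 3.2 (B.3)

## A. Proofs for the Risk Bounds

Since $n\ge n_0$, we have $2k+2\le L$. For a signed measure $\nu$, $\|\nu\|$ denotes the total mass of $|\nu|$.

### A.1 Proof for the Upper Bound

We analyze (3) for any $1\le s\le2k-1$. Fix a prior and an episode, and write

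$$
F=F_D,\qquad Q=\rho^\top(I+K)^{-1}\rho,\qquad \widehat K=\sum_jX\delta_j\delta_j^\top X^\top.
$$

Then $2\widehat F=\log\det(I+\widehat K)+\widehat Q$, where

$$
\widehat Q=\big|(I+\widehat K)^{-1/2}(\mathbf y-X\theta_0)\big|^2
=\min_{c\in\mathbb R^s}\Big\{|c|^2+\Big|\mathbf y-X\theta_0-\sum_jc_jX\delta_j\Big|^2\Big\}. \tag{4}
$$

Let $\psi=\min\{1,8L^4\widehat F/n\}$.

**Step 1: $\Psi$ bounds the risk.** Let $\zeta\sim\mathcal N(\mu,S)$, $t>0$ and $\beta=1+2t\operatorname{tr}S$. The Gaussian integral gives

$$
\mathbb Ee^{-t|\zeta|^2}\le\beta^{-1/2}e^{-t|\mu|^2/\beta}\le(1+2t\,\mathbb E|\zeta|^2)^{-1/2}.
$$

Markov's inequality with $t=1/(2\delta\,\mathbb E|\zeta|^2)$ then gives $\Pr[|\zeta|^2<\delta\,\mathbb E|\zeta|^2]\le2\sqrt\delta$. Apply this conditionally on $\widehat K$. With probability at least $1-1/L$,

$$
\widehat Q\ge\frac1{4L^2}\Big(\rho^\top(I+\widehat K)^{-1}\rho+\operatorname{tr}\big[(I+\widehat K)^{-1}K\big]\Big).
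$$

For $w=(I+K)^{-1}\rho$, Cauchy–Schwarz gives

$$
Q^2\le w^\top(I+\widehat K)w\cdot\rho^\top(I+\widehat K)^{-1}\rho.
$$

The first factor has mean at most $sQ\le LQ$. Hence $\rho^\top(I+\widehat K)^{-1}\rho\ge Q/L^2$ with probability at least $1-1/L$. Finally, concavity gives

$$
\log\det(I+K)\le\log\det(I+\widehat K)+\operatorname{tr}\big[(I+\widehat K)^{-1}K\big].
$$

Thus, with probability at least $1-2/L$, we have $\widehat F\ge F/(4L^4)$ and so $\psi\ge\min\{1,2F/n\}$. By (2),

$$
R_P(m,\Sigma)\le\frac{\Psi(m,\Sigma)}{1-2/L}+\frac1n. \tag{5}
$$

**Step 2: the ELBO bounds $\Psi$.** Put $\Lambda=n/(88L^{15})$. Our assumptions give $\log\Lambda\ge\frac15\log n$.

Suppose $F<\frac{s+1}2\log\Lambda$. Then $F\le L$, and all but the $s$ largest eigenvalues of $K$ are below $\Lambda$. Split $K=AA^\top+K_2$ spectrally, with $A\in\mathbb R^{n\times s}$ carrying the $s$ largest. Then $\rho=Aa+\rho_2$, where

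$$
a=A^\top(I+K)^{-1}\rho,\qquad \rho_2=(I+K_2)(I+K)^{-1}\rho.
$$

Working in the eigenbasis, and using $\lambda/(1+\lambda)\le\log(1+\lambda)$, we get

$$
|a|^2\le Q\le2L,\qquad |\rho_2|^2+\operatorname{tr}K_2\le2(1+\Lambda)F\le4\Lambda L.
$$

Represent $X\delta_j=Ag_j+b_j$ and $\mathbf y-X\theta_0=\rho+Ag_0+b_0$, with independent $g_j\sim\mathcal N(0,I_s)$ and $b_j\sim\mathcal N(0,K_2)$. Let $H=[g_1,\dots,g_s]$.

Each row of $H^{-1}$ has norm equal to the reciprocal distance of a column of $H$ from the span of the others. That distance is distributed as $|\mathcal N(0,1)|$. So the event $\mathcal A=\{\|H^{-1}\|_F^2\le L^7\}$ has probability at least $1-L^{-2}$.

Take $c=H^{-1}(a+g_0)$ in (4). The residual is $\rho_2+b_0-\sum_jc_jb_j$. On $\mathcal A$ we have $\mathbb E[|c|^2\mid H]\le3L^8$, and therefore

$$
\mathbb E[\widehat Q\mid H]\le3L^8+4\Lambda L(1+3L^8)\le19\Lambda L^9.
$$

Also $\mathbb E\log\det(I+\widehat K)\le\log\det(I+sK)\le2sF\le2L^2$. It follows that $\mathbb E[\widehat F1_{\mathcal A}]\le11\Lambda L^9$, and so $\mathbb E\psi\le2L^{-2}$.

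For the other episodes, $\psi\le1\le2F/((s+1)\log\Lambda)$. Averaging over episodes,

$$
\Psi(m,\Sigma)\le\frac{2\,\mathbb EF_D(m,\Sigma)}{(s+1)\log\Lambda}+\frac2{L^2}. \tag{6}
$$

**Step 3: computing $\Psi$.** The quantity $\widehat F$ is a continuous function of $U^\top MU$, where $U$ has the $s+1$ columns $(\theta_0,-1)$ and $(\delta_j,0)$.

For $s=2k-1$, Lemma 3.1(b) shows that the moments in Algorithm 1 determine $\Psi$. They do so measurably: a Borel function that is constant on the fibers of a Borel map between standard Borel spaces factors through it in a Borel way, by Lusin's separation theorem. The strong law supplies all the moments almost surely.

By bounded convergence, $\Psi$ is continuous, so restricting to rational priors does not change its infimum. Combining (5) and (6), the output satisfies

$$
R_P\le\frac1{1-2/L}\Big(\frac{\epsilon^*}{k\log\Lambda}+\frac3{L^2}\Big)+\frac1n.
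$$

Since $\log\Lambda=\log n-O(\log L)\ge\frac15\log n$, this proves the first claim.

For the second claim, take $s=k-1$. Evaluations at $\theta_0$ and the points $\theta_0+\delta_j$ reveal $MU$ directly. Hence $\Psi$ is a limit of averages of bounded observed variables, and no tail assumption is needed. ∎

### A.2 Proof for the Lower Bound

Put

$$
r=2k,\quad q=r+2,\quad J=\lceil L\rceil,\quad B=L^{17},\quad u_j=jL^3\quad(0\le j\le J).
$$

A scale $S$ will be fixed in Step 3 and an integer $p$ in Step 4. Let $\tau^2=1/(nS^2)$ and $\mathbf e=p^{-1/2}(1,\dots,1)\in\mathbb R^p$. Until $S$ is fixed, factors $L^{O(1)}$ do not depend on $S$ or $p$.

**Step 1: the tasks.** Let $W\succeq0$ be $q\times q$, and let $a=(\alpha_1,\dots,\alpha_J,\beta)\in(\mathbb R^r)^{J+1}$. For $0\le j\le J$, the task $\mathcal T_j(W,a)$ generates an example as follows. Draw independently

$$
(w,w',\xi)\sim\mathcal N(0,W)\ \text{ in }\mathbb R^r\times\mathbb R\times\mathbb R,\qquad g\sim\mathcal N(0,I_p).
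$$

The input is $x=(w,v,f)\in\mathbb R^{r+J+p}$, and

$$
v_i=\alpha_i^\top w+1\{i\ne j\}\,w',\qquad f=\xi\mathbf e+\tau g,\qquad y=\beta^\top w+u_j\xi.
$$

Take $a$ uniform on $[-B,B]^{r(J+1)}$, independently of $W$. In the notation of Lemma 3.2, define three measures over tasks:

- $\mu_j$ is the law of $\mathcal T_j(\widetilde G^\top\widetilde G,a)$;
- $\nu_j$ is the law of $\mathcal T_j(G^\top G,a)$ weighted by $h(G)$;
- $\bar\nu_j$ is the same law weighted by $|h(G)|$.

For fixed $j$, $a$ and $U\in\mathbb R^{(d+1)\times r}$, the law of $[X,\mathbf y]U$ depends on $W$ only through $V^\top WV$, for some $V\in\mathbb R^{q\times r}$. Lemma 3.2 therefore gives $\mu_j\equiv\nu_j$.

**Step 2: exact indistinguishability.** Write $G=[G_1,g',g'']$ with $G_1$ square. Under $W=G^\top G$, we have $w'=c'^\top w$ and $\xi=c''^\top w$, where $c'=G_1^{-1}g'$ and $c''=G_1^{-1}g''$. Hence, for $j\ge1$,

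$$
\mathcal T_j(G^\top G,a)=\mathcal T_0(G^\top G,a+\Delta),
$$

where $\Delta$ subtracts $c'$ from $\alpha_j$ and adds $u_jc''$ to $\beta$.

Shifting the uniform law by $\Delta$ changes it by at most $\min\{2,\|\Delta\|_1/B\}$ in norm. Each entry of $c'$ and $c''$ is standard Cauchy. All entries are thus at most $L^8$ in absolute value, except with probability $2r/L^8$. By Cauchy–Schwarz,

$$
\|\nu_j-\nu_0\|\le L^{3/2}\Big(\frac{r(1+u_J)L^8}{B}+2\sqrt{2r/L^8}\Big)=O(L^{-2}).
$$

Let $\omega=\sum_{j=1}^J|\nu_j-\nu_0|$, so that $\|\omega\|=O(1/L)$. For $1\le j\le J$, define

$$
P_j=\frac{\mu_j+\omega-(\nu_j-\nu_0)}{1+\|\omega\|}.
$$

These are probability measures, and each is equivalent under $\equiv$ to $(\nu_0+\omega)/(1+\|\omega\|)$. Moreover,

$$
(1-O(1/L))\,\mu_j\le P_j\le\mu_j+2J\sum_{i=0}^J\bar\nu_i. \tag{7}
$$

They are light-tailed: an example is a polynomial of degree at most two in standard Gaussians, with bounded coefficients, and $h$ is square integrable.

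**Step 3: the optimal ELBO is small.** In $P_j$, use the prior with mean $m=(0,0,u_j\mathbf e)$, variance $S^2$ on the coordinates of $w$ and $v_j$, and variance zero elsewhere.

The matrix $K$ has rank at most $r$ almost surely. Under $\mu_j$ this holds because $v_j=\alpha_j^\top w$. Under $\bar\nu_i$ it holds because $W$ has rank $r$. By (7), $\mathbb E\operatorname{tr}K\le nS^2L^{O(1)}$. Jensen's inequality gives

$$
\tfrac12\mathbb E\log\det(I+K)\le k\log\big(nS^2L^{O(1)}\big). \tag{8}
$$

The other term of (1) is the minimum of

$$
l(m+\delta)+\frac{|\delta|^2}{2S^2} \tag{9}
$$

over $\delta$ supported on $(w,v_j)$. Under $\mu_j$ and $\bar\nu_j$, let $\delta$ equal $\beta$ on $w$. The residual is then $u_j\tau\mathbf e^\top g$, and the integral of (9) is at most $L^{O(1)}/S^2$.

Consider $\bar\nu_i$ with $i\ne j$. Let $t$ be the squared length of the projection of the last basis vector of $\mathbb R^q$ onto $\ker G$. By rotation invariance, $\ker G$ is a uniform two-dimensional subspace, independent of $(h(G),\|G\|_F)$. So $t$ is independent of this pair and has law $\mathrm{Beta}(1,k)$, whose density is at most $k$. Put $t_0=1/(nS^2)$.

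- If $t<t_0$, again let $\delta$ equal $\beta$ on $w$. Given the task, (9) has mean at most $L^{O(1)}(n\|G\|_F^2+S^{-2})$. This case contributes at most $L^{O(1)}/S^2$.
- If $t\ge t_0$, the kernel contains a vector with last coordinate $1$ and squared norm $1/t$. It expresses $\xi$ as a linear function of $(w,w')$, with coefficient norm at most $t^{-1/2}$. Since $i\ne j$, we also have $w'=v_j-\alpha_j^\top w$. Some $\delta$ with $|\delta|^2\le L^{O(1)}/t$ therefore fits $\beta^\top w+(u_i-u_j)\xi$ exactly. This case contributes at most $L^{O(1)}\log(nS^2)/S^2$.

By (7), the second term of (1) has mean at most $L^{O(1)}\log(nS^2)/S^2$. This is at most $1$ when $S$ is a sufficiently large fixed power of $L$. Together with (8),

$$
\epsilon^*(P_j)\le\epsilon_0:=k\log n+Ck\log L.
$$

**Step 4: no diagonal prior suits many environments.** Fix a diagonal prior. By Gaussian conditioning, a posterior sample can be written as

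$$
\theta=\theta_0+\Sigma X^\top(I+K)^{-1}(\mathbf y-X\theta_0-z), \tag{10}
$$

with independent $\theta_0\sim\mathcal N(m,\Sigma)$ and $z\sim\mathcal N(0,I_n)$.

Couple test episodes from $\mu_1,\dots,\mu_J$ by using the same $W$, $a$, latent variables, $\theta_0$ and $z$. Their $f$-inputs form the same matrix $X_f\in\mathbb R^{n\times p}$. Since $\Sigma$ is diagonal, the $f$-blocks $\theta_f^{(j)}$ of the posterior samples differ by vectors in the range of $\Sigma_fX_f^\top$. Let $\Pi$ be the orthogonal projector onto this range. Its rank is at most $n$.

We show that $\Pi\mathbf e$ is small. Suppose first that $X_f$ has i.i.d. $\mathcal N(0,\tau^2)$ entries. Coordinate sign changes preserve this law and commute with $\Sigma_f$. So $p|\Pi\mathbf e|^2$ has the law of $|\Pi\eta|^2$, where $\eta$ is an independent uniform sign vector. With $\gamma\sim\mathcal N(0,I_p)$,

$$
\mathbb Ee^{|\Pi\eta|^2/4}
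=\mathbb Ee^{\gamma^\top\Pi\eta/\sqrt2}
\le\mathbb Ee^{|\Pi\gamma|^2/4}\le2^{n/2}.
$$

Given $\xi_1,\dots,\xi_n$, the actual law of $X_f$ has relative entropy $\sum_i\xi_i^2/(2\tau^2)$ with respect to this reference law. The Donsker–Varadhan inequality and $\mathbb E\xi_i^2=q$ give

$$
\mathbb E|\Pi\mathbf e|^2\le\frac{2nq/\tau^2+2n}{p}.
$$

We can thus fix $p\le n^3L^{O(1)}$, independently of the prior, so that $|\Pi\mathbf e|\le\tau$ with probability at least $1-1/L$.

Let $\sigma^2$ be the conditional variance of $\xi$ given $(w,w')$. It is the squared distance of the last column of $\widetilde G$ from the span of the others, so it has law $\chi_1^2$. Hence $\sigma\ge1/L$ with probability at least $1-1/L$.

Given the task and $\theta^{(j)}$, the residual on a fresh example is a centered Gaussian with variance

$$
V_j\ge\sigma^2\big(\mathbf e^\top\theta_f^{(j)}-u_j\big)^2+\tau^2\big|\theta_f^{(j)}\big|^2.
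$$

On the two events above, at most one $j$ has $V_j\le L^2$. Indeed, two such indices $i\neq j$ would give

$$
L^3\le|u_i-u_j|\le\frac{2L}{\sigma}+|\Pi\mathbf e|\,\frac{2L}{\tau}\le2L^2+2L,
$$

which is false for $L\ge3$. When $V_j>L^2$, the clipped loss has mean at least $1-2/L$. Using (7), every diagonal prior therefore satisfies

$$
\frac1J\sum_{j=1}^JR_{P_j}(m,\Sigma)\ge1-O(1/L).
$$

**Step 5: dilution.** Give $P_j$ weight $\min\{1,\epsilon/\epsilon_0\}$, and put the remaining weight on the task $(x,y)=(0,0)$. This multiplies both $\epsilon^*$ and the risk by that weight, and preserves equivalence. By Lemma 3.1(a), the learner's output has the same distribution for every $j$. Averaging over $j$ completes the proof. ∎

### A.3 Proof for Full Covariances

Keep $r=2k$ and $q=r+2$, and let $J=C_1n$ for a large absolute integer $C_1$. Inputs are now $x=(w,f)\in\mathbb R^{r+J}$. For $\Omega\succeq0$ and $b\in\mathbb R^{J+1}$ with $\|b\|_1\le16$, consider the tasks

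$$
(f,y)=Aw+\xi b+\zeta,\qquad (w,w',\xi)\sim\mathcal N(0,W),\quad\zeta\sim\mathcal N(0,\Omega).
$$

Here $\zeta$ is independent of $(w,w',\xi)$, and the task parameter $A$ is uniform on $[-B,B]^{(J+1)\times r}$. Let $\mu[\Omega,b]\equiv\nu[\Omega,b]$ be the nonsingular and signed versions, as in Sec. A.2. Until $B$ is fixed, factors $n^{O(1)}$ do not depend on it.

**Adding one direction.** Regress $\xi$ on $w$, with coefficient vector $c$. In the singular case the residual variance is zero. In the nonsingular case it is a variable $\chi\sim\chi_2^2$, independent of the covariance of $w$. The entries of $c$ are distributed as $\mathcal N(0,1)/\chi_1$ and $\mathcal N(0,1)/\chi_3$ respectively, so $\Pr[|c_i|>t]\le1/t$ in both cases.

Absorb $bc^\top$ into $A$. The shift estimate of Sec. A.2, with $t=B^{2/3}$, shows that

$$
\mathbb E_\chi\,\mu[\Omega+\chi bb^\top,0]-\mu[\Omega,b]
\qquad\text{and}\qquad
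\nu[\Omega,b]-\nu[\Omega,0] \tag{11}
$$

both have norm at most $n^{O(1)}B^{-1/3}$. Their sum is equivalent to $\mathbb E_\chi\mu[\Omega+\chi bb^\top,0]-\mu[\Omega,0]$.

**The environments.** For $1\le i,j\le J$, let $b_{ij}=e_i+15\cdot1\{i=j\}e_{J+1}$, where the $e_i$ are basis vectors. With independent $\chi^{(i)}\sim\chi_2^2$, put

$$
\mu_j=\mathbb E\,\mu\Big[\sum_i\chi^{(i)}b_{ij}b_{ij}^\top,\,0\Big].
$$

Telescoping (11) gives $\mu_j\equiv\mu[0,0]+\omega_j$, where $\omega_j$ has total mass zero. Set $\omega=\sum_j|\omega_j|$ and

$$
P_j=\frac{\mu_j-\omega_j+\omega}{1+\|\omega\|}.
$$

These are mutually equivalent light-tailed environments, and $\|\omega\|\le n^{O(1)}B^{-1/3}$.

**The ELBO.** In $P_j$, use prior mean $15$ on $f_j$ and variance $S^2=256rB^2$ on $w$, with all other means and variances zero. Let $\Phi$ be the mean of the second term of (1), given the task.

Choose the weights on $w$ to cancel the contribution of $Aw$. Their penalty is at most $1$, so $\Phi\le1$ under $\mu_j$. For the other tasks, the same choice gives

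$$
\Phi\le1+Cn\,(W_{qq}+\operatorname{tr}\Omega).
$$

Now $\omega$ is dominated by $O(J^2)$ averages of the measures appearing in (11), with $|h|$ in place of $h$. Therefore $\int\Phi^2d\omega\le n^{O(1)}$. By Cauchy–Schwarz, a sufficiently large fixed power $B$ of $n$ gives $\int\Phi\,d\omega\le1$ and $\|\omega\|\le1/3$.

As in (8), the log determinant contributes $O(k\log n)$. Thus $\epsilon^*(P_j)\le Ck\log n$ and $P_j\ge\frac34\mu_j$.

**The risk.** Couple the $\mu_j$ so that they have the same inputs. Index the fresh example by $0$, and let $\zeta_{ij}$ be the noise in coordinate $f_j$ of example $i$. Under $\mu_j$, the label of example $i$ is $(Aw_i)_{J+1}+15\zeta_{ij}$.

For any Gaussian prior, (10) shows that the test residual is

$$
a_0+15\Big(\sum_{i=1}^na_i\zeta_{ij}-\zeta_{0j}\Big), \tag{12}
$$

where the random coefficients $a_0,\dots,a_n$ do not depend on $j$.

The vectors $(\zeta_{0j},\dots,\zeta_{nj})$, $1\le j\le J$, are i.i.d. For fixed coefficients and given $\chi^{(j)}$, (12) is Gaussian with variance at least $225\chi^{(j)}$. So it lies in $(-\sqrt2,\sqrt2)$ with probability at most $\sqrt2/15<1/10$.

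These events are slabs in $\mathbb R^{n+1}$, a class of VC dimension $O(n)$. For a class of VC dimension $v$, the expected largest deviation of $J$-sample frequencies from their probabilities is $O(\sqrt{v/J})$ [13, Sec. 8.3]. For large $C_1$, the expected fraction of indices $j$ whose residual lies in this interval is therefore at most $1/5$, however the coefficients are chosen.

It follows that $J^{-1}\sum_jR_{P_j}\ge\frac34\cdot\frac45>\frac12$ for every Gaussian prior. Dilution and Lemma 3.1(a) finish the proof as before. ∎

## B. Detailed Derivations

### B.1 The Objective and Eq. (2)

In the notation of [1], the expected KL term of an episode equals

$$
\mathrm{KL}\big(q_i\,\|\,\mathcal N(m_0,V_0/n_0)\big)+\frac12\Big(d\log\frac{n_0}2-\psi_d\Big(\frac{n_0}2\Big)+\frac d{l_0}\Big).
$$

In this display $n_0$ and $l_0$ are their variational parameters, and $\psi_d$ is the multivariate digamma function. The second summand is nonnegative and tends to zero as $n_0,l_0\to\infty$. Minimizing the expected loss plus the first summand over Gaussian $q_i$ gives $F_D(m_0,V_0/n_0)$, because the exact posterior is Gaussian. This identifies $\epsilon^*$.

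For (2), fix a task and let $R'(\theta)=\mathbb E[1-e^{-(y-x^\top\theta)^2/2}]$. Then $\mathbb E_De^{-l(\theta)}\le e^{-nR'(\theta)}$. Let $\pi$ be the prior, $q$ the posterior, and $Y=n\mathbb E_qR'-F_D$. Jensen's inequality gives

$$
e^Y\le\mathbb E_\pi e^{nR'-l},\qquad\text{so}\qquad\mathbb Ee^Y\le1.
$$

Hence $\mathbb EY\le0$ and $\mathbb EY_+\le1/e$. Since $\min\{1,t\}\le2(1-e^{-t})$ for $t\ge0$, the risk given the task and $D$ is at most $\min\{1,2(F_D+Y)/n\}$. Both inequalities follow. ∎

### B.2 Proof for Lemma 3.1

**(a)** If $V$ and $V'$ have $k$ columns, then $\operatorname{tr}(V'^\top MV)$ is a function of $[V,V']^\top M[V,V']$. By the Cramér–Wold theorem, $MV$ has the same law in both environments for every such $V$.

We show by induction on $k$ that this property gives equal transcript laws for every deterministic adaptive strategy. Let $v$ be the first query. The laws of $Mv$ agree. For each rational $V$ with $k-1$ columns, the conditional laws of $MV$ given $Mv=a$ agree for almost every $a$. By countability and continuity, outside a single null set they agree for all $V$. The induction hypothesis now applies to the conditional laws of $M$.

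Finally, condition on the learner's randomness and on its earlier transcripts, one episode at a time.

**(b)** For each $j$, the function $\Phi_j(T)=\mathbb E(\operatorname{tr}TM)^j$ is a polynomial on complex symmetric matrices. The given moments determine it at

$$
T=\tfrac12\sum_{i=1}^k(v_iw_i^\top+w_iv_i^\top)
$$

for all $w_i$ and all rational $v_i$ with last coordinate $-1$. By rescaling and polynomial continuation, they determine it for all complex $v_i,w_i$.

Taking $v=a+\mathrm ib$ and $w=a-\mathrm ib$ gives $\frac12(vw^\top+wv^\top)=aa^\top+bb^\top$. So the moments of $\operatorname{tr}TM$ are determined for every $T\succeq0$ of rank at most $2k$.

Multiply $\sqrt{\operatorname{tr}TM}$ by an independent uniform sign. By light tails, this variable has an exponential moment, so its moments determine its law. Taking $T=UT'U^\top$ with $T'\succeq0$ determines the Laplace transform, and hence the law, of $U^\top MU$. ∎

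### B.3 Proof for Lemma 3.2

For a complex $r\times q$ matrix $Y$, define

$$
g(Y)=\sum_{j=0}^r\frac{(r-j)!}{r!}\sum_{|A|=|B|=j}\det(Y_{A,B})^2,
\qquad h(G)=\mathbb E_{G'}\,g(G+\mathrm iG').
$$

Here $A$ ranges over sets of rows, $B$ over sets of columns, and $G'$ is an independent standard Gaussian matrix. The polynomial $h$ is real by symmetry of $G'$. By Cauchy–Binet, $g$ depends only on $YY^\top$, which gives the invariance of $h$.

**The identity.** Let $T\succeq0$ have rank at most $r$, and put $S=(I+T)^{-1}$. Then

$$
\mathbb E\big[h(G)e^{-\frac12\operatorname{tr}TG^\top G}\big]=(\det S)^{r/2}\,\mathbb E_Sh(G),
$$

where under $\mathbb E_S$ the rows of $G$ are independent $\mathcal N(0,S)$.

The rows of $Y=G+\mathrm iG'$ are then independent, with unconjugated second moment $S-I$. Expanding the determinants gives

$$
\mathbb E\det(Y_{A,B})^2=j!\,\det\big((S-I)_{B,B}\big).
$$

So $\mathbb E_Sh$ is the sum of the principal minors of $S-I$ of order at most $r$. Since $S-I$ has rank at most $r$, that sum is $\det S$. Consequently

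$$
\mathbb E\big[h(G)e^{-\frac12\operatorname{tr}TG^\top G}\big]=(\det S)^{q/2}
=\mathbb Ee^{-\frac12\operatorname{tr}T\widetilde G^\top\widetilde G}.
$$

Take $T=VT'V^\top$ with $T'\succeq0$. Uniqueness of Laplace transforms for finite signed measures on the positive semidefinite cone proves the identity.

**The norm.** The map $g\mapsto h$ sends the monomial $Y^\alpha$ to the corresponding Hermite polynomial. These polynomials are orthogonal with squared norms $\alpha!$. The same is true of the monomials in a standard complex Gaussian matrix $Z$. Thus $\mathbb Eh^2=\mathbb E|g(Z)|^2$.

Distinct pairs $(A,B)$ contribute disjoint sets of monomials, so their terms are orthogonal. By Gram–Schmidt, $|\det Z_{A,B}|^2$ is a product of independent Gamma variables with shapes $1,\dots,j$. Its second moment is $j!(j+1)!$. Therefore

$$
\mathbb Eh^2=\sum_{j=0}^r(j+1)\frac{\binom qj}{\binom rj}
\le(r+1)^2(r+2)\sum_{j=0}^r\frac1{(r+2-j)(r+1-j)}\le q^3.\qquad∎
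$$
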